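# Learning Coefficients and a Sharp Recovery Threshold for Overparameterized Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Gibbs posteriors that complete a random $d_1\times d_2$ matrix of rank $r$ from $n=O(d_1+d_2)$ entries, using a factorization of rank $H>r$. For every locally tree-like pattern of observed entries, we show that twice the real log canonical threshold of the training loss equals, up to $o(d_1+d_2)$, the value of an explicit linear program. The corresponding free energy expansion is uniform in the temperature. On biregular expanding patterns we then prove a sharp transition at $n=2\lambda$, where $\lambda$ is the real log canonical threshold of the fully observed model. Above this sample size, a posterior draw recovers nearly all entries to within a constant multiple of the noise level. Below it, nearly all entries have an error that does not vanish with the noise. The threshold can be an arbitrarily small fraction of the number of parameters.

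*Keywords:* Gibbs posterior, Matrix completion, Overparameterized model, Phase transition, Singular model

## 1 Introduction

Singular learning theory (Watanabe, 2009) measures the complexity of a model by its real log canonical threshold (RLCT) $\lambda$, also called the learning coefficient. In an overparameterized model, $2\lambda$ can be far below the number of parameters, and this is often offered as a reason why such models generalize. The RLCT, however, is defined by fixing the model and letting the sample size diverge. Whether it controls anything when there are fewer observations than parameters is a separate question.

Wang and Yang (2026) approach this question through PAC-Bayes inequalities. They bound the risk of a Gibbs posterior by a multiple of $(\lambda\log n+C)/n$. They make $C$ explicit for matrix completion, where a $d_1\times d_2$ matrix of rank $r$ is fitted with rank $H$. With $d=d_1+d_2$, the resulting bound is informative only when $n\gg d\log d$, and its coefficient $\lambda$ is that of a fully observed matrix. It leaves open what happens when the sample size is comparable to $\lambda$.

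We determine what happens in that regime, for fixed ranks $r<H$ and $n=O(d)$. Our first result computes, to leading order, the RLCT of the loss on the observed entries for every locally tree-like observation pattern. The answer is a linear program in which each true latent dimension contributes an orientation of the pattern and each redundant dimension contributes a matching.

Our second result gives the RLCT a meaning at small sample sizes. On locally tree-like biregular expanders, the Gibbs posterior completes the matrix stably when $n>2\lambda$ and fails when $n<2\lambda$, up to an additive $O(H^2)$. The prior uses no knowledge of $r$, and it may be uniform. Recovery occurs even when every row has far fewer observations than parameters.

The zero set of the training loss contains wrong completions of many kinds, and we do not attempt to resolve its singularities. We instead use a Fourier transform to turn the partition function into an average of determinants of sparse matrices, which we bound combinatorially. The free energy alone does not imply recovery, since the posterior could have exponentially many modes. We exclude these by comparing the model with local modifications of itself.

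## 2 Preliminaries and Problem Formulation

### 2.1 Matrix completion on a mask

A *mask* is a set $\Omega\subset[d_1]\times[d_2]$ of $n$ positions. We regard it as a bipartite graph on $d=d_1+d_2$ vertices, and write $i$ for a row, $j$ for a column and $v$ for a vertex of either kind. We observe
$$Y_{ij}=M^\star_{ij}+\xi_{ij},\qquad ij\in\Omega,$$
where $M^\star=U^\star V^{\star\top}$ and $\theta^\star=(U^\star,V^\star)\in\mathbb R^{d_1\times r}\times\mathbb R^{d_2\times r}$. We fit $M=UV^\top$ with $\theta=(U,V)\in\mathbb R^{d_1\times H}\times\mathbb R^{d_2\times H}$. The ranks $1\le r<H$ are fixed and $d\to\infty$.

### 2.2 Gibbs posterior

**Definition 1 (Gibbs posterior).** For a prior $\varphi$ on $\Theta$ and a precision $\epsilon>0$, let
$$\Pi_\epsilon(d\theta)\propto\exp\Big\{-\frac1{2\epsilon^2}\sum_{ij\in\Omega}(Y_{ij}-M_{ij})^2\Big\}\varphi(d\theta).$$

The learning rate is $\omega=1/(2\epsilon^2)$. For Gaussian noise of variance $\epsilon^2$, this is the Bayesian posterior.

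### 2.3 The real log canonical threshold of a mask

The population partition function is
$$Z_\Omega(\epsilon)=\int_\Theta\exp\Big\{-\frac1{2\epsilon^2}\sum_{ij\in\Omega}(M_{ij}-M^\star_{ij})^2\Big\}\varphi(d\theta).$$
If $\Theta$ is a closed ball containing an exact fit and $\varphi$ is smooth and positive, the RLCT of this loss satisfies (Watanabe, 2009)
$$2\lambda_\Omega=\lim_{\epsilon\to0}\frac{-\log Z_\Omega(\epsilon)}{\log(1/\epsilon)}.$$
We write $\lambda$ for the RLCT of the complete mask. It was computed by Aoyagi and Watanabe (2005) and enters Theorem 6 of Wang and Yang (2026). For $d_1\ge d_2$,
$$2\lambda=rd_1+Hd_2+O(H^2).\tag{1}$$

### 2.4 Recovery from few observations

For known rank, Keshavan, Montanari and Oh (2008) showed that a sufficiently large multiple of $d$ entries gives any prescribed accuracy; see also Gamarnik, Li and Zhang (2017). Mai and Alquier (2015) adapt to the rank using a hierarchical prior. Singer and Cucuringu (2010) related uniqueness of completions to graph rigidity, and Peled (2026) located the rigidity transition of sparse random graphs at an orientability threshold. Those two works analyze generic configurations. When $H>r$, the true parameters are singular points, where generic rank computations do not apply.

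Yoshida, Ishikawa and Imaizumi (2025) show that a random interpolator has zero error once $n$ exceeds the codimension of the true parameter set. Theirs is a sufficient condition for noiseless data and inputs with a density, so it does not cover sampled entries. Our threshold also has an analogue in compressed sensing, where the information dimension of the source plays the role of $2\lambda$ (Wu and Verdú, 2012).

## 3 Our Main Results

**Assumption 2 (Truth and prior).** The entries of $\theta^\star$ are independent standard Gaussians. For constants $\kappa\ge5H$ and $\kappa'$, the parameter space is $\Theta=\{\|\theta\|^2\le\kappa d\}$, and the prior has a smooth density with $|\log\varphi|\le\kappa'd$ on $\Theta$.

The uniform prior and truncated Gaussian priors of fixed variance satisfy this assumption.

**Assumption 3 (Locally tree-like mask).** The degrees of $\Omega$ are at most a constant $\Delta$. For each fixed $R$, the number of cycles of length at most $R$ is $o(d)$.

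Consider nonnegative edge weights $p,q,x$ satisfying
$$\sum_{e\ni i}p_e\le r,\qquad\sum_{e\ni j}q_e\le r,\qquad\sum_{e\ni v}x_e\le H-r\tag{2}$$
for all rows $i$, columns $j$ and vertices $v$. Define
$$\Lambda(\Omega)=\max\Big\{\sum_{e\in\Omega}(p_e+q_e+x_e):\ (2)\text{ holds and }p_e+q_e+x_e\le1\text{ for all }e\Big\}.$$
By linear programming duality,
$$\Lambda(\Omega)=\min_{s,t\in[0,1]^d}\Big\{\sum_v\big(rs_v+(H-r)t_v\big)+\sum_{ij\in\Omega}\big(1-\min\{s_i,s_j,t_i+t_j\}\big)\Big\}.\tag{3}$$

**Theorem 4 (Learning coefficient of a sparse mask).** Under Assumptions 2 and 3, there are a constant $C$ and a sequence $\eta_d\to0$ such that, with probability tending to one, for all $L\ge0$ simultaneously,
$$\big|-\log Z_\Omega(e^{-L})-\Lambda(\Omega)L\big|\le\eta_d\,dL+Cd\log(2+L).$$
Moreover, with probability tending to one,
$$\Lambda(\Omega)-\eta_d\,d\le2\lambda_\Omega\le\Lambda(\Omega).$$

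**Remark 1.** The weights $p,q$ let each true latent coordinate absorb one equation. Redundant coordinates absorb equations only in pairs, along the matching $x$, because a product vanishes as soon as one factor does. The condition on cycles cannot be dropped. For a disjoint union of complete $k\times k$ blocks with $k\ge H+r$, the Aoyagi–Watanabe formula puts $2\lambda_\Omega$ below $\Lambda(\Omega)$ by at least $Hr$ per block.

A mask is *$(k,\ell)$-biregular* if each row has $k$ observed entries and each column has $\ell$. We take $k\le\ell$, so that $d_1\ge d_2$. A mask has *expansion* $\iota$ if at least $\iota|A|$ edges leave each vertex set $A$ with $|A|\le d/2$. We measure accuracy over all entries, observed or not, by
$$\operatorname{Acc}_\theta(t)=\frac1{d_1d_2}\#\{(i,j):|M_{ij}-M^\star_{ij}|\le t\}.$$

**Theorem 5 (Sharp recovery threshold).** Suppose Assumptions 2 and 3 hold, and $\Omega$ is $(k,\ell)$-biregular with expansion $\iota$, for fixed $k\le\ell$ and $\iota>0$. For every $\delta>0$ there is a constant $K$, independent of $\epsilon$, with the following property. For each fixed $\epsilon\in(0,1/2]$, with probability tending to one, and simultaneously for all noise vectors with $\|\xi\|^2\le2n\epsilon^2$:

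(i) if $n>rd_1+Hd_2$, then $\ \Pi_\epsilon\big(\operatorname{Acc}_\theta(K\epsilon)\ge1-\delta\big)\ge1-e^{-d}$;

(ii) if $n<rd_1+Hd_2$, then $\ \Pi_\epsilon\big(\operatorname{Acc}_\theta(1/K)\le\delta\big)\ge1-e^{-d}$.

**Remark 2.** By (1), the threshold is $2\lambda+O(H^2)$. In terms of the degrees, the two cases are $w_0<1$ and $w_0>1$, where
$$w_0=\frac rk+\frac H\ell=\frac{rd_1+Hd_2}{n}.$$
Part (ii) does not use expansion.

**Remark 3.** The noise may be adversarial, and it may be zero. Thus the failure in (ii) persists for exact data at arbitrarily small fixed temperatures.

## 4 Applications to Concrete Examples

### 4.1 Biregular sampling

**Corollary 6.** Let $\Omega$ be a uniformly random $(k,\ell)$-biregular mask with $3\le k\le\ell$, independent of $\theta^\star$. Under Assumption 2, the conclusions of Theorem 5 hold, and
$$2\lambda_\Omega=\min\{n,2\lambda\}+o_P(d).$$

For example, take $r=2$, $H=100$ and three observations per row. The posterior recovers the matrix when $\ell\ge301$ and fails when $\ell\le299$. At $\ell=301$ there are more than 33 parameters per observation. Fitting the data is then no evidence of recovery: one can draw $V$ independently of the data and interpolate exactly by solving for each row of $U$.

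### 4.2 Independent sampling

The next result concerns the sampling scheme of Wang and Yang (2026).

**Corollary 7.** Let $\Omega$ be the set of positions obtained in $n$ uniform draws, independent of each other and of $\theta^\star$. Suppose $n/d_1\to k$ and $n/d_2\to\ell$ for real numbers $0<k\le\ell$. Under Assumption 2, $2\lambda_\Omega=\Lambda(\Omega)+o_P(d)$. In particular, up to $o_P(d)$,
$$(1-k^{-1/2})\min\{n,2\lambda\}\le2\lambda_\Omega\le\min\{n,2\lambda\}.$$

## 5 Discussion

In overparameterized matrix completion on biregular expanders, twice the RLCT is the number of observations that the Gibbs posterior needs. Each redundant latent dimension adds $d_1+d_2$ parameters but costs only $\min\{d_1,d_2\}$ observations.

Several questions remain. For irregular masks we obtain the learning coefficient, but we do not identify which entries are recovered. Theorem 5 controls all but a small fraction of the entries and does not bound the mean squared error. We also leave open the critical case $w_0=1$, ranks that grow with $d$, and efficient sampling from the posterior.

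## Appendix A. Determinants and Concentration on Sparse Graphs

Put $h=H-r$ and $m=H+r$, and let $\gamma$ denote standard Gaussian measure. The positive constants $C,c$ may change from line to line and never depend on $d$, $L$ or $\epsilon$. Terms $o(d)$ depend on the mask only through the bounds on its degrees and short cycles. They are therefore uniform over subgraphs, for which we keep the same value of $d$.

For a family of vectors $z=(z_v)$ and a vertex set $S$, let $\operatorname{vol}(z_S)$ be the square root of the Gram determinant of $(z_v)_{v\in S}$. With $\partial v$ the set of neighbors of $v$, define
$$\mathcal D(z)=\sum_v\ \sum_{S\subset\partial v,\ 1\le|S|\le r}\log_+\frac1{\operatorname{vol}(z_S)},\qquad\mathcal E_T=\{z:\|z\|^2\le Td,\ \mathcal D(z)\le Td\}.$$
Here $T$ is a constant, on which $C$ and $o(d)$ may depend.

We call nonnegative weights *admissible* if they satisfy (2) and $p_e+q_e\le1$. We write $w_e=p_e+q_e+x_e$, which may exceed one.

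### A.1 Two determinant inequalities

The first lemma combines the random signs of Godsil and Gutman (1981) with the small-eigenvalue argument of Lück (1994). A related link between ranks and matchings appears in Bordenave, Lelarge and Salez (2011).

**Lemma 8.** Let $X$ be a block matrix with blocks of bounded size and entries in $[-1,1]$. Suppose its nonzero blocks are the edges of a bipartite graph on $O(d)$ vertices satisfying Assumption 3. Let $X_\pm$ be obtained by multiplying the blocks by independent uniform signs. If $\mathbb E\det(X_\pm^\top X_\pm)\ge e^{-Td}$, then uniformly in $X$ and $L\ge0$,
$$\det(e^{-L}I+X^\top X)\ge e^{-Cd-o(d)L}.$$

**Proof.** Choose a signing $X'$ with $\det(X'^\top X')\ge e^{-Td}$. Let $\mu$ and $\nu$ be the eigenvalue counting measures of $X^\top X$ and $X'^\top X'$, divided by $d$. They have equal bounded mass and are supported in $[0,C]$.

Their moments are sums over closed walks, and a closed walk in a tree uses each edge an even number of times. Hence each fixed moment of $\mu-\nu$ is $o(1)$. By polynomial approximation, $\int f\,d(\mu-\nu)=o(1)$ for each continuous $f$, uniformly in $X$.

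Fix $y\in(0,1/4)$. Since $\int\log t\,d\nu\ge-T$, we have $\nu[0,2y]\le C/\log(1/y)$. It follows that
$$\mu[0,y]\le\frac C{\log(1/y)}+o(1),\qquad\int\log(y+t)\,d\mu\ge-T-o(1).$$
Now integrate the inequality
$$\log(e^{-L}+t)\ge\log(y+t)-\log2-L\,\mathbf 1\{t\le y\}$$
against $\mu$, and let $y\to0$ slowly with $d$. ∎

**Lemma 9.** Under Assumption 3, let $W$ be a real matrix supported on $\Omega$, and let $0\le a_e\le\min\{L,\log_+|W_e|\}$. For admissible weights,
$$\det(I+WW^\top)^{h/2}\ge\exp\Big\{\sum_ex_ea_e-Cd-o(d)L\Big\}.$$

**Proof.** Among the edges with $|W_e|>1$, take a matching of maximum total weight $\sum\log|W_e|$, and let $s$ be its size. Duality for bipartite matching gives numbers $\pi_v\ge0$ with $\pi_i+\pi_j\ge\log_+|W_{ij}|$. Equality holds on the matching, and $\pi$ vanishes at unmatched vertices.

Let $X$ be the $s\times s$ matrix with entries $e^{-\pi_i-\pi_j}W_{ij}$, indexed by the matched vertices. Its entries lie in $[-1,1]$ and equal $\pm1$ on the matching. Therefore $\mathbb E(\det X_\pm)^2=\operatorname{per}(X_{ij}^2)\ge1$.

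Put $\pi'_v=\min\{\pi_v,L\}$. Since $\det(I+WW^\top)$ is the sum of all squared minors of $W$,
$$\det(I+WW^\top)\ge e^{2\sum\pi'_v}\sum_{|A|=|B|}e^{-4L(s-|A|)}(\det X_{AB})^2=e^{2\sum\pi'_v}\det(e^{-4L}I+X^\top X).$$
Apply Lemma 8, and use $h\sum_v\pi'_v\ge\sum_{ij}x_{ij}(\pi'_i+\pi'_j)\ge\sum_ex_ea_e$. ∎

For vectors $b_v\in\mathbb R^r$, let $J_b$ be the $rd\times n$ matrix whose column $ij$ has $b_j$ in block $i$, has $b_i$ in block $j$, and is zero elsewhere.

**Lemma 10.** Under Assumption 3, let $b\in\mathcal E_T$, $a_e\in[0,L]$ and $D=\operatorname{diag}(e^{a_e})$. For admissible weights,
$$\det(I+DJ_b^\top J_bD)^{1/2}\ge\exp\Big\{\sum_e(p_e+q_e)a_e-Cd-o(d)L\Big\}.$$
Here $\mathcal D(b)$ may be computed in any subgraph containing the support of $p+q$.

**Proof.** Put $\alpha_v=\max\{1,|b_v|\}$ and $\hat b_v=b_v/\alpha_v$. The matrix $J_b$ is obtained from $J_{\hat b}$ by multiplying column $ij$ by $\alpha_i\alpha_j$ and dividing block $v$ by $\alpha_v$. In absolute value, each minor of $J_b$ is thus at least $\prod_v\alpha_v^{-r}\ge e^{-Cd}$ times the corresponding minor of $J_{\hat b}$. Also $\mathcal D(\hat b)\le Cd$. We may therefore assume $|b_v|\le1$.

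The constraints on $(p,q)$ describe a bipartite assignment of edges to vertices, so their polytope is integral. Hence the support of $p+q$ contains a set $F$ with $\sum_{e\in F}a_e\ge\sum_e(p_e+q_e)a_e$ whose edges can be assigned to endpoints, at most $r$ to each vertex. Let $J_F$ consist of the corresponding columns of $J_b$. Expanding in principal minors gives
$$\det(I+DJ_b^\top J_bD)\ge e^{2\sum_Fa_e}\det(e^{-2L}I+J_F^\top J_F).$$

The blocks of $J_F$ are supported on the subdivision of $\Omega$, which satisfies Assumption 3. Give them random signs and expand the exterior product of the columns. Its terms correspond to assignments of the edges of $F$ to endpoints, and distinct terms carry orthogonal sign monomials. The chosen assignment contributes at least $e^{-2\mathcal D(b)}$ to the expected squared norm. Lemma 8 completes the proof. ∎

### A.2 Concentration of quadratic forms on expanders

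The next lemma is a robust version of the concentration of maps from expanders into nonpositively curved spaces (cf. Gromov, 2003).

**Lemma 11.** Let $\Omega$ have bounded degree and expansion $\iota$. For each $\delta\in(0,1/4]$ there are $\zeta>0$ and $C$ with the following property. Let $K\ge2$, and let $P_v$ be positive definite $m\times m$ matrices with $K^{-1}P_u\preceq P_v\preceq KP_u$ on all but $\zeta d$ edges $uv$. Then $P_u\preceq K^CP_v$ for all $u,v$ in some set of at least $(1-\delta)d$ vertices.

**Proof.** First let $f$ be a real function that changes by at most one along all but $\iota\delta'd/2$ edges. Suppose that $f>\operatorname{med}f+t$ on $\delta'd$ vertices, for an integer $t\ge0$. Each set $\{f>\operatorname{med}f+s\}$, for $s=0,\dots,t$, then has at least $\iota\delta'd/2$ nonexceptional boundary edges. These edge sets are disjoint, so $t\le C$. By symmetry, $|f-\operatorname{med}f|\le C$ outside $2\delta'd$ vertices.

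For an invertible matrix $A$, put $X_v=\log(AP_vA^\top)$. The function $\sum_v(1+\|X_v\|_F^2)^{1/2}$ of $A$ has compact sublevel sets, so we can take $A$ to minimize it. For symmetric $S$, the derivative of $\|X_v\|_F^2$ along $e^{tS}A$ at $t=0$ is $4\operatorname{tr}(SX_v)$. Hence
$$\sum_v\frac{X_v}{(1+\|X_v\|_F^2)^{1/2}}=0.\tag{4}$$

Operator monotonicity of the logarithm gives $\|X_u-X_v\|_{\rm op}\le\log K$ on nonexceptional edges. Applying the first paragraph to each matrix entry, we find $X$ with $\|X_v-X\|_F\le C\log K$ outside $\delta d$ vertices. If $\|X\|_F$ exceeded a sufficiently large multiple of $\log K$, three quarters of the terms in (4) would have inner product at least $1/2$ with $X/\|X\|_F$. The others have inner product at least $-1$, which contradicts (4). Thus $\|X_v\|_F\le C\log K$ outside $\delta d$ vertices, and the claim follows. ∎

## Appendix B. Proof of the Main Results

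We abbreviate $\Lambda=\Lambda(\Omega)$ and $Z=Z_\Omega$.

### B.1 A lower bound on the partition function

**Proposition 12.** Under Assumption 2, for any mask with degrees at most $\Delta$ and any $\epsilon\in(0,1]$,
$$\mathbb E\big[\mathbf 1\{\|\theta^\star\|^2\le2rd\}/Z(\epsilon)\big]\le e^{Cd}\epsilon^{-\Lambda}.$$

**Proof.** Take $s,t$ optimal in (3). Put $a_{ij}=\min\{s_i,s_j,t_i+t_j\}$ and $D=\operatorname{diag}(\epsilon^{a_e})$.

*Step 1: the redundant coordinates.* Let $\vartheta\in\mathbb R^{rd}$ consist of the first $r$ columns of $U$ and $V$. Let $\Phi(\vartheta)\in\mathbb R^\Omega$ list the entries of their product on the mask, and put $B=\{\|\vartheta\|^2\le2rd\}$. Write the remaining coordinates at $v$ as $\epsilon^{t_v}y_v$. We restrict the integral defining $Z$ to
$$\vartheta\in B,\qquad|y_j|\le1\text{ for all }j,\qquad\sum_i|y_i|^2\le2(h+1)d.\tag{5}$$
This region lies in $\Theta$. On it, the prior dominates $e^{-Cd}\epsilon^{h\sum t_v}$ times the product measure under which $\vartheta$ and the $y_i$ are standard Gaussian and the $y_j$ are uniform on the unit ball.

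Fix the $y_j$. The vector $(\epsilon^{t_i+t_j}\langle y_i,y_j\rangle)_{ij\in\Omega}$ is centered Gaussian. Its covariance $\Sigma$ is block diagonal with blocks of size at most $\Delta$, so
$$\Gamma:=\epsilon^2I+\Sigma\preceq(1+\Delta)D^2.$$
Put $u=\Phi(\vartheta)-\Phi(\theta^\star)$. The unrestricted Gaussian integral over the $y_i$ equals
$$\epsilon^n(\det\Gamma)^{-1/2}\exp(-u^\top\Gamma^{-1}u/2).$$
The tilted law of the $y_i$ is Gaussian, with covariance at most $I$ and mean of squared norm at most $u^\top\Gamma^{-1}u$. If $u^\top\Gamma^{-1}u\le d$, Markov's inequality shows that the last restriction in (5) retains at least half of the integral.

*Step 2: a tiling.* Tile $\mathbb R^\Omega$ by translates of $\Gamma^{1/2}[0,\Delta^{-1/2})^n$. Let $\mu(\theta^\star)$ be the Gaussian measure of those $\vartheta\in B$ for which $\Phi(\vartheta)$ and $\Phi(\theta^\star)$ share a tile. Such $\vartheta$ satisfy $u^\top\Gamma^{-1}u\le n/\Delta\le d$. Therefore
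$$Z(\epsilon)\ge e^{-Cd}\epsilon^{n+h\sum t_v}\,\mathbb E_{(y_j)}\big[(\det\Gamma)^{-1/2}\mu(\theta^\star)\big].\tag{6}$$
Since $\theta^\star$ is itself standard Gaussian, $\mathbb E_{\theta^\star}[\mathbf 1_B/\mu]$ is at most the number of tiles meeting $\Phi(B)$.

*Step 3: counting tiles.* A Euclidean ball of radius $\rho$ has volume at most $e^{\pi\rho^2}$ in every dimension. Hence $B$ meets at most $e^{Cd}\epsilon^{-r\sum s_v}$ boxes of the grid with side $\epsilon^{s_v}$ in the coordinates of $v$. If $\vartheta,\vartheta'\in B$ lie in one box, then
$$|\Phi_{ij}(\vartheta)-\Phi_{ij}(\vartheta')|\le\sqrt r\,\epsilon^{a_{ij}}(|\vartheta_i|+|\vartheta'_j|).$$
After multiplication by $D^{-1}$, the image of the part of $B$ in one box thus has diameter at most $C\sqrt d$, as does each tile. Comparing volumes, the number of tiles meeting $\Phi(B)$ is at most
$$e^{Cd}\epsilon^{-r\sum s_v}\det D\,(\det\Gamma)^{-1/2}.$$
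Apply Jensen's inequality to the reciprocal of (6) and average over $\theta^\star$. The factors $\det\Gamma$ cancel, and the exponent of $1/\epsilon$ is the value of (3). ∎

### B.2 An upper bound on the partition function

Join the rows of the fitted and true factors into vectors
$$z_i=(U_i,U^\star_i),\qquad z_j=(V_j,-V^\star_j)\qquad\text{in }\mathbb R^m.$$
Then $M_{ij}-M^\star_{ij}=\langle z_i,z_j\rangle$. These inner products generate the Lovász–Saks–Schrijver ideal of the mask (Conca and Welker, 2019). For edge precisions $\epsilon_e$, put
$$g(z)=\exp\Big\{-\sum_{ij\in\Omega}\frac{\langle z_i,z_j\rangle^2}{2\epsilon_{ij}^2}\Big\},$$
and write $g_\epsilon$ when all precisions equal $\epsilon$.

Let $\mathcal T=\{\|\theta^\star\|^2\le2rd,\ \mathcal D(\theta^\star)\le Cd\}$. The terms of $\mathcal D(\theta^\star)$ have bounded second moments, and each is independent of all but boundedly many others. For large $C$, Chebyshev's inequality gives $\mathbb P(\mathcal T)\to1$. Appending coordinates cannot decrease a Gram determinant. So there is a constant $T$ such that, for every measurable $f\ge0$,
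$$\mathbb E\Big[\mathbf 1_{\mathcal T}\int_\Theta f(z)\,\varphi(d\theta)\Big]\le e^{Cd}\int_{\mathcal E_T}f\,d\gamma.\tag{7}$$

**Proposition 13.** Under Assumption 3, for admissible weights and $\epsilon_e\in[e^{-L},1]$,
$$\int_{\mathcal E_T}g\,d\gamma\le e^{Cd+o(d)L}\prod_e\psi_e,\qquad\psi_e=\epsilon_e\sum_{a=0}^{\lfloor\log(1/\epsilon_e)\rfloor}e^{a(1-w_e)}.$$
Again $\mathcal D$ may be computed in any subgraph containing the support of $p+q$.

**Proof.** *Step 1: rotation.* Let $O$ be a Haar orthogonal $m\times m$ matrix. Let $b_i$ consist of coordinates $1,\dots,r$ of $Oz_i$, and let $b_j$ consist of coordinates $r+1,\dots,2r$ of $Oz_j$.

Each set $S$ in the definition of $\mathcal D$ lies on one side of the graph. So $\operatorname{vol}(b_S)/\operatorname{vol}(z_S)$ has a law depending only on $|S|,r,m$, and its logarithm is integrable. For $z\in\mathcal E_T$, Markov's inequality then gives $b\in\mathcal E_{T'}$ with probability at least $1/2$, for a constant $T'$. Both $g$ and $\gamma$ are invariant under $O$, so
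$$\int_{\mathcal E_T}g\,d\gamma\le2\int\mathbf 1\{b\in\mathcal E_{T'}\}\,g\,d\gamma,$$
where now $z_i=(b_i,b'_i,y_i)$ and $z_j=(b'_j,b_j,y_j)$ in $\mathbb R^r\times\mathbb R^r\times\mathbb R^h$. The variables $b'$ and $y$ are unconstrained.

*Step 2: Fourier transform.* We have $g(z)=\mathbb E_W\exp\{\mathrm i\sum W_{ij}\langle z_i,z_j\rangle\}$, where the $W_e\sim N(0,\epsilon_e^{-2})$ are independent. We view $W$ both as a vector and as a matrix supported on $\Omega$. Integrating out $b'$ and $y$ leaves
$$\mathbb E_W\Big[e^{-|J_bW|^2/2}\det(I+WW^\top)^{-h/2}\Big].\tag{8}$$

*Step 3: decomposition by scale.* Split (8) according to the integers
$$a_e=\big\lfloor\min\{\log_+|W_e|,\log(1/\epsilon_e)\}\big\rfloor.$$
On each piece, the density of $W_e$ is at most $\epsilon_e\exp(-e^{-2a_e-2}W_e^2/2)$. Indeed, either $|W_e|\le e^{a_e+1}$ or $\epsilon_e\ge e^{-a_e-1}$.

Bound the determinant by Lemma 9 and extend the remaining Gaussian integral to $\mathbb R^\Omega$. With $D=\operatorname{diag}(e^{a_e})$, the piece contributes at most
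$$e^{Cd+o(d)L}\det(I+DJ_b^\top J_bD)^{-1/2}\prod_e\epsilon_ee^{(1-x_e)a_e}.$$
Apply Lemma 10 and sum over $(a_e)$. ∎

We will use the elementary bounds
$$\psi_e\le(1+L)\epsilon_e^{w_e}\ \text{ if }w_e\le1,\qquad\psi_e\le C\epsilon_e^{\min\{w_e,1\}}\ \text{ if }|w_e-1|\ge c.\tag{9}$$
The second factor can also be used for edges with $\epsilon_e>1$, since deleting such edges only increases $g$.

### B.3 Proof of Theorem 4

Apply Proposition 13 with weights attaining $\Lambda$. By (7) and (9),
$$\mathbb E[\mathbf 1_{\mathcal T}Z(e^{-L})]\le e^{Cd+o(d)L}(1+L)^ne^{-\Lambda L}.$$
For each integer $L\ge0$, apply Markov's inequality to this bound and to Proposition 12, each with failure probability $e^{-d}(1+L)^{-2}$. With probability tending to one, for all such $L$,
$$(\Lambda-o(d))L-Cd\log(2+L)\le-\log Z(e^{-L})\le\Lambda L+Cd+2\log(1+L).$$
Since $Z$ is monotone and $\Lambda\le Cd$, these bounds extend to real $L$. Dividing by $L$ and letting $L\to\infty$ gives the statement about $\lambda_\Omega$. ∎

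### B.4 Proof of Theorem 5

The constraints imply $\Lambda\le\min\{n,rd_1+Hd_2\}$. The constant weights
$$(p,q,x)=\frac{(r/k,\ r/\ell,\ h/\ell)}{\max\{1,w_0\}}\tag{10}$$
attain this bound.

**Reduction to a Gaussian integral.** If $\|\xi\|^2\le2n\epsilon^2$, the exponential in Definition 1 lies between $e^{-2n}g_{\epsilon/\sqrt2}$ and $e^ng_{\sqrt2\epsilon}$. By Proposition 12, with probability tending to one, the normalizing constant is at least $e^{-Cd}\epsilon^\Lambda$ for all such $\xi$. Define
$$Q(\mathcal A)=\epsilon^{-\Lambda}\int_{\mathcal A\cap\mathcal E_T}g_\epsilon\,d\gamma.$$
By (7) and Markov's inequality, it suffices to prove the following claim and apply it at precision $\sqrt2\epsilon$.

*For any constant $C_*$ there is $K$ such that, for every fixed $\epsilon\in(0,1]$ and all large $d$, the asserted accuracy bound fails on a set of $Q$-measure at most $e^{-C_*d}$.*

The precisions are fixed as $d\to\infty$, so the factor $e^{o(d)L}$ in Proposition 13 is eventually at most $e^d$. No constant $C$ below depends on $K$.

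**Proof of (i).** Here $w_0<1$ and $\Lambda=nw_0$. Under $g_\epsilon\,d\gamma$, the conditional precision matrix of $z_v$ is
$$G_v=I+\epsilon^{-2}\sum_{u\in\partial v}z_uz_u^\top.$$
We will show that $\epsilon G_i$ is comparable to $(\epsilon G_j)^{-1}$ along most edges, and then extend this to most pairs by expansion.

Put $\mathcal H=\epsilon^{-2}\sum_{ij\in\Omega}\langle z_i,z_j\rangle^2$. On $\{\mathcal H>T_1d\}$ we have $g_\epsilon\le e^{-T_1d/4}g_{\sqrt2\epsilon}$. Proposition 13 with the weights (10) gives $Q(\mathcal H>T_1d)\le e^{(C-T_1/4)d}$. Fix $T_1$ large in terms of $C_*$, and restrict $Q$ to $\{\mathcal H\le T_1d\}$ from now on. There,
$$\sum_vz_v^\top G_vz_v=\|z\|^2+2\mathcal H\le Cd.\tag{11}$$

For an edge $ij$, define
$$G_i'=G_i-\epsilon^{-2}z_jz_j^\top,\qquad G_j'=G_j-\epsilon^{-2}z_iz_i^\top,$$
$$\alpha=G_i'^{1/2}z_i,\qquad\beta=G_j'^{1/2}z_j,\qquad N=\epsilon^{-1}G_i'^{-1/2}G_j'^{-1/2}.$$
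The matrix $N$ depends on neither $z_i$ nor $z_j$, and $\langle z_i,z_j\rangle=\epsilon\,\alpha^\top N\beta$.

Fix a large constant $R$. Call an edge set $F$ *separated* if the $R$-neighborhoods of its edges are disjoint induced trees. For large $d$, any set of $\zeta d$ edges contains a separated set of size at least $c\zeta d$, by Assumption 3 and greedy selection. There are at most $2^n$ such sets. Suppose that a property of edges satisfies
$$Q(\text{the property holds at every edge of }F)\le e^{Cd}K^{-c|F|}\quad\text{for all separated }F.\tag{12}$$
Then, for large $K$, it holds at fewer than $\zeta d$ edges outside a set of $Q$-measure $e^{-(C_*+1)d}$.

*Step 1: $\|N\|_{\rm op}\le K^3$ on most edges.* The event $\|N\|_{\rm op}>K^3$ is contained in the union of
$$\mathcal B_{ij}=\{|N\beta|\ge K\}\cup\{|N^\top\alpha|<K,\ \|N\|_{\rm op}>K^3\}$$
and the same event with the endpoints exchanged. We prove (12) for $\mathcal B_{ij}$; the other case is identical.

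For fixed $N,\beta$ and standard Gaussian $\alpha$,
$$\mathbb E\big[\mathbf 1_{\mathcal B_{ij}}e^{-(\alpha^\top N\beta)^2/2}\big]\le\frac{\sqrt2}K\,\mathbb E\big[e^{-(\alpha^\top N\beta)^2/(2K^2)}\big].\tag{13}$$
To see this, note that the expectation on the right equals $(1+|N\beta|^2/K^2)^{-1/2}$. If $|N\beta|\ge K$, the left side equals $(1+|N\beta|^2)^{-1/2}$. Otherwise it is at most $K^{-2}$, by considering the top singular direction of $N$.

Let $\tilde g$ have precision $K\epsilon$ on $F$ and $\epsilon$ elsewhere. Call the vectors $z_i$ with $ij\in F$ *inner*, and all others *outer*. Let $\mathcal Z$ be the set of outer configurations that extend to a point $z^\circ$ of $\mathcal E_T\cap\{\mathcal H\le T_1d\}$. Given the outer vectors, the inner integrals factor. Thus (13) gives
$$Q\Big(\bigcap_{ij\in F}\mathcal B_{ij}\Big)\le\Big(\frac{\sqrt2}K\Big)^{|F|}\epsilon^{-\Lambda}\int\mathbf 1_{\mathcal Z}\,\tilde g\,d\gamma.\tag{14}$$

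To apply Proposition 13 we must restore the constraints on the inner vectors. Fix an outer configuration in $\mathcal Z$ and an extension $z^\circ$. Under $\tilde g\,d\gamma$, the inner vectors are independent $N(0,\Sigma_i)$ with $I\preceq\Sigma_i^{-1}\preceq G_i$. Each volume in $\mathcal D$ involves at most one inner vector, and has the form $|Az_i|$ for a fixed matrix $A$. Using the top singular direction of $A\Sigma_i^{1/2}$,
$$\mathbb E\log_+\frac{|Az_i^\circ|}{|Az_i|}\le C+\log_+|\Sigma_i^{-1/2}z_i^\circ|\le C+z_i^{\circ\top}G_iz_i^\circ.$$
By (11), $\mathbb E[\mathcal D(z)+\|z\|^2]\le Cd$. At least half of each inner integral therefore comes from $\mathcal E_{T'}$, with $T'$ independent of $K$ and $\epsilon$.

Proposition 13 with the weights (10) now bounds the integral in (14) by $e^{Cd}\epsilon^\Lambda K^{w_0|F|}$. Since $w_0<1$, this proves (12).

*Step 2: $|\det N|\ge1/K$ on most edges.* We prove (12) for the property $|\det N|<1/K$. For each $ij\in F$, drop the factor of the edge $ij$ and integrate $z_i,z_j$ without constraints. On the event in question, the result is
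$$(\det G_i'\det G_j')^{-1/2}=\epsilon^m|\det N|\le\epsilon^m/K.\tag{15}$$
We bound the remaining integral in two cases.

*Case $k<\ell$.* For each $ij\in F$, also integrate out the other $\ell-1$ rows adjacent to $j$. Each still has $k-1\ge r$ neighbors, so it contributes at most $\epsilon^r/\operatorname{vol}(z_S)$ for a set $S$ of $r$ of them. The product of these reciprocal volumes is at most $e^{Td}$. Apart from that factor, each edge of $F$ contributes at most $\epsilon^{H+\ell r}/K$.

In the remaining graph, all rows have degree $k$ and all columns have degree $\ell$ or $\ell-1$. By separation, no row has two neighbors of degree $\ell-1$. On an edge $e=ij$ of this graph, put
$$c_e=1-\frac H{\deg j},\qquad p_e=\frac{rc_e}{\sum_{e'\ni i}c_{e'}},\qquad q_e=\frac r{\deg j},\qquad x_e=\frac h{\deg j}.$$
The integer inequality $r\ell+Hk<k\ell$ gives $k-kH/\ell\ge r+1/\ell$. Together with $k<\ell$, it also gives $H<\ell-1$. Hence $c_e>0$ and
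$$\sum_{e\ni i}c_e\ge k-\frac{kH}\ell-\frac H{\ell(\ell-1)}>r.$$
So $w_e<1$, and $w_e$ takes only finitely many values. The row sums of $x$ are at most $kh/(\ell-1)\le h$. The weights are therefore admissible, and their total is $\Lambda-(H+\ell r)|F|$. Proposition 13 on the remaining graph gives (12).

*Case $k=\ell$.* Now $k\ge m+1$. Let $\Omega'$ be $\Omega$ with the endpoints of $F$ deleted. We claim that for any $\eta>0$, if $R$ is large enough, there is an edge function $f$ on $\Omega'$ with
$$0\le f\le\frac1{k-1}+\eta,\qquad\sum_{e\ni v}f_e=1\quad\text{for every vertex }v\text{ of }\Omega'.\tag{16}$$

Granting this, take $p_{ij}=r/\deg i$, $q_{ij}=r/\deg j$ and $x=hf$ on $\Omega'$. No edge has two endpoints of degree $k-1$, so for small $\eta$,
$$w_e\le\frac H{k-1}+\frac rk+h\eta\le1-\frac r{k(k-1)}+h\eta\le1-c.$$
The total weight is $\Lambda-m|F|$. Proposition 13 and (15) then give (12).

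To prove (16), let $E_F$ be the set of edges meeting an endpoint of $F$. Let $\phi$ be a function on $E_F$ with sum zero at each such endpoint. Extend it outward along the $R$-neighborhoods, giving each edge $-1/(k-1)$ times the value of its parent, and extend it by zero elsewhere. The vertex sums of this extension are at most $\rho\|\phi\|_\infty$ in absolute value, where $\rho=(k-1)^{2-R}$. Their totals over the rows and over the columns agree.

Orient the edges from rows to columns. By expansion and the max-flow min-cut theorem, these vertex sums can be cancelled by a flow bounded by $\rho\|\phi\|_\infty/\iota$ on every edge. The error that this flow creates on $E_F$ again has sum zero at the endpoints of $F$, so we can repeat the construction on the error. Summing the geometric series gives a function with all vertex sums zero. It equals $\phi$ on $E_F$ and differs from the tree extension by at most $C\rho\|\phi\|_\infty$.

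Take $\phi=1-1/k$ on $F$ and $\phi=-1/k$ on $E_F\setminus F$, and add the constant $1/k$ to the resulting function. It then vanishes on $E_F\setminus F$. On $\Omega'$, up to an error $C\rho$, it lies between $\frac1k-\frac1{k(k-1)^2}$ and $\frac1{k-1}$. This proves (16).

*Step 3: from edges to all pairs.* Choose $\delta'$ small in terms of $\delta$ and $\ell/k$, and let $\zeta$ be given by Lemma 11. Take $K$ large and discard the exceptional sets of Steps 1 and 2. Together with (11), these steps show that all but $\zeta d$ edges satisfy
$$|\alpha|,|\beta|\le K,\qquad\|N\|_{\rm op}\le K^3,\qquad|\det N|\ge1/K.$$
On such an edge, all singular values of $N$ lie in $[K^{-3m},K^3]$. Hence $\epsilon G_i'$ and $(\epsilon G_j')^{-1}$ are comparable within a factor $K^C$. The identity
$$G_i=G_i'^{1/2}(I+N\beta\beta^\top N^\top)G_i'^{1/2}$$
and its analogue for $j$ show that the same holds for
$$P_i=\epsilon G_i,\qquad P_j=(\epsilon G_j)^{-1}.$$

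By Lemma 11, $P_j\preceq K^CP_i$ for all $i,j$ outside a set of $\delta'd$ vertices, whether or not $ij$ is observed. For these pairs,
$$\langle z_i,z_j\rangle^2\le(z_i^\top P_jz_i)(z_j^\top P_j^{-1}z_j)\le K^C\epsilon^2\,(z_i^\top G_iz_i)(z_j^\top G_jz_j).$$
By (11), $z_v^\top G_vz_v\le C/\delta'$ outside another $\delta'd$ vertices. After enlarging $K$, this proves (i).

**Proof of (ii).** Here $w_0>1$ and $\Lambda=n$. Let $\mathcal M$ be the graph of a uniformly random injection from the columns to the rows.

Consider cycles of bounded length in $\Omega\cup\mathcal M$ that use $s\ge1$ new edges. There are $O(d^s)$ candidates, and each is present with probability $O(d^{-s})$. Their expected number is therefore bounded. Hence there is a class of *good* matchings, of probability $1-o(1)$, over which $\Omega\cup\mathcal M$ satisfies Assumption 3 uniformly.

Fix a good $\mathcal M$ and a set $F\subset\mathcal M\setminus\Omega$. Give $\Omega$ precision $\epsilon$ and $F$ precision $1/K$. On $\Omega$, use the weights
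$$(p,q)=\frac{(r/k,\ r/\ell)}{\max\{1,r/k+r/\ell\}},\qquad x=\frac{(1-\eta)h}\ell.$$
On $F$, use $p=q=0$ and $x=\eta$. For a small constant $\eta>0$, these weights are admissible and $w_e>1$ on $\Omega$. Since $p+q$ is supported on $\Omega$, Proposition 13 applies with the original set $\mathcal E_T$. Using $\mathbf 1\{|t|\le1/K\}\le e^{1/2}e^{-K^2t^2/2}$, we obtain
$$Q\big(|\langle z_i,z_j\rangle|\le1/K\text{ for all }ij\in F\big)\le e^{Cd}K^{-\eta|F|}.\tag{17}$$

Now fix $z$ with $\operatorname{Acc}_\theta(1/K)>\delta$. A uniformly chosen edge of $\mathcal M$ is a uniformly chosen entry. So for large $d$, with probability at least $\delta/4$, the matching is good and contains at least $\delta d_2/2$ entries outside $\Omega$ with error at most $1/K$. Sum (17) over the subsets of at least that size and average over $\mathcal M$. This gives
$$Q\big(\operatorname{Acc}_\theta(1/K)>\delta\big)\le\frac4\delta\,2^de^{Cd}K^{-\eta\delta d_2/2},$$
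which is at most $e^{-C_*d}$ for large $K$. ∎

### B.5 Proof of the corollaries

**Corollary 6.** A random biregular graph has a bounded expected number of cycles of each fixed length. With probability tending to one, its second adjacency eigenvalue is at most $\sqrt{k-1}+\sqrt{\ell-1}+o(1)<\sqrt{k\ell}$ (Brito, Dumitriu and Harris, 2022). Its expansion is therefore bounded below, and both theorems apply. The formula for $\lambda_\Omega$ follows from (10) and (1). ∎

**Corollary 7.** The proof of $2\lambda_\Omega\le\Lambda(\Omega)$ uses only Proposition 12, whose constant disappears as $L\to\infty$. It therefore needs no bound on degrees or cycles.

For the reverse inequality, delete all edges at vertices of degree above $\Delta$. The expected number deleted is at most $\tau(\Delta)d$, where $\tau(\Delta)\to0$ as $\Delta\to\infty$. The remaining mask satisfies Assumption 3 in probability. Deleting an edge cannot increase $\lambda_\Omega$, and it decreases $\Lambda$ by at most one. Apply Theorem 4 and let $\Delta\to\infty$.

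Finally, $\Lambda\le\min\{n,rd_1+Hd_2\}$ for every mask. Multiplying the weights (10) on the edge $ij$ by $\min\{1,k/\deg i,\ell/\deg j\}$ makes them feasible. These multipliers sum to at least
$$|\Omega|-\sum_i(\deg i-k)_+-\sum_j(\deg j-\ell)_+.$$
The empirical degree distributions converge to Poisson laws, and $\mathbb E(\operatorname{Poisson}(k)-k)_+\le\sqrt k/2$. The sum is thus at least $(1-k^{-1/2})n-o_P(d)$, which gives the stated bounds. ∎
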